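# Identifying the Full Law in Missing Data Graphs with Both Self-Censoring and Colluders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider missingness mechanisms described by a directed acyclic graph. Two structures obstruct identification of the full law: (i) self-censoring edges and (ii) colluders. Tikka and Karvanen (2024) asked whether some assumption restores identification when both are present. We answer with a count made at each response indicator. For categorical data with an unrestricted target law, almost every full law is identified if, at each indicator, the variables that play no role there have more joint categories than those that self-censor or collude there. When all $K$ variables have equally many categories, it suffices that each indicator has at most $K-2$ parents. We show that this threshold is optimal among rules that inspect one indicator at a time. We also give a weaker condition for the target law and an extension to continuous variables.

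## 1 Introduction

A missing data graph describes why the entries of a record go unobserved. Each incomplete variable $X_j$ has a response indicator $R_j$, whose parents are the variables and indicators that influence it. Such graphs are used for surveys, panel studies and health records (Fay, 1986; Mohan and Pearl, 2021). The basic task is to recover the *full law* of $(X,R)$, or at least the *target law* of $X$, from the law of what is observed.

Two structures stand in the way. A *self-censoring edge* $X_j\to R_j$ arises when, say, heavy drinkers skip a question about drinking. A *colluder* $X_i\to R_j\leftarrow R_i$ arises when a later response depends both on an earlier value and on whether it was reported. Nabi et al. (2020) proved that the full law is nonparametrically identified exactly when neither structure occurs. Yet an ordinary panel model has both at every wave after the first.

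Rank conditions can repair self-censoring alone (Li et al., 2023) and certain colluders alone (Tikka and Karvanen, 2024). The latter paper leaves open "whether there are assumptions that warrant identifying the full law when both self-censoring and colluders are present". We take up this problem in the following form:

> *Is there a condition, checkable on an arbitrary graph, under which almost every full law is identified despite self-censoring and colluders?*

We give such a condition. Our starting point is an idea that Chen et al. (2023), building on Yang et al. (2019), used for confounded contextual bandits. They let the whole distribution of an outcome stand in for a missing context, and they solve the resulting integral equations as one coupled system. Their outcome is always observed and affects no indicator. We assign its role to different variables at different indicators, and these variables may themselves be self-censored. The system then becomes nonlinear, and the main work is to show that it has only one solution.

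We make three contributions. **First,** we prove generic identification of the full law, and separately of the target law, under explicit counting conditions. **Second,** we show that the count for the full law is the exact threshold among conditions imposed indicator by indicator. **Finally,** we give an identifying assumption for continuous variables and show that it holds on a dense set of target laws.

### 1.1 Related Works

**Graphical models of missing data.** Bhattacharya et al. (2019) showed that colluders prevent identification. Guo and Nabi (2026) give an algorithm for nonparametric identification of an unrestricted target law. Karvanen (2026) shows that faithfulness of the data variables never restores identification. Ma et al. (2003) study binary longitudinal models, and Wang et al. (2026) study particular self-censoring graphs for sequential outcomes.

**Shadow variables.** Using a variable excluded from the response mechanism goes back at least to D'Haultfœuille (2010). Yang et al. (2019) allow any mechanism, provided that one always observed variable is excluded from all of it and has as many categories as all incomplete variables together. Li et al. (2023) use incomplete shadow variables in a chain graph where each indicator has no incomplete parent except its own variable. Tikka and Karvanen (2024) exclude self-censoring and use $X_j$ as the shadow for a colluder at $R_j$. These last two papers are the closest to ours. Their rank conditions are explicit and cover some cases that ours do not, but neither allows the two structures together.

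**Generic uniqueness.** We use generic identifiability in the sense of Allman et al. (2009). Our step from local to global uniqueness is modeled on rigidity theory, where rigidity that survives the deletion of any vertex implies global rigidity (Tanigawa, 2015; see also Connelly, 2005). Genericity of ordinary completeness was studied by Andrews (2017).

### 1.2 Preliminaries

**Notations.** Let $V$ index $K$ variables. Except in §7, $X_v$ takes $d_v\ge2$ values. The product space is $\mathcal X$. For $T\subseteq V$, put $d(T)=\prod_{v\in T}d_v$ and $e_T=d(V\setminus T)$. We write $x_{-T}$ for $x_{V\setminus T}$ and $N+j$ for $N\cup\{j\}$. The sum of $f$ over $x_T$ is $\Sigma_Tf$, a function of $x_{-T}$.

**Generic properties.** A property is *generic* if it holds outside the zero set of a polynomial that does not vanish identically on the parameter space. It then holds almost everywhere and on a dense open set.

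### 1.3 Roadmap

The model is defined in §2 and turned into an equation system in §3. A confidence set is built in §4. The main theorems appear in §5, followed by two extensions in §6 and §7 and an application in §8. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Missingness Mechanism

Let $I\subseteq V$ index the incomplete variables. Subsets of $I$ are called *patterns*, and the realized pattern is $\mathsf M=\{j:R_j=0\}$. The parents of $R_j$ are the variables in $P_j\subseteq V$ and the indicators in $Q_j\subseteq I\setminus\{j\}$. The graph on the indicators is acyclic.

A *block* is a pair $(j,N)$ with $N\subseteq Q_j$. It carries an arbitrary function $\theta_{j,N}(x_{P_j})\in(0,1)$, the probability that $R_j=0$ given $x_{P_j}$ and $\mathsf M\cap Q_j=N$. The mechanism is
$$
\pi(M\mid x)=\prod_{j\in M}\theta_{j,M\cap Q_j}\prod_{j\in I\setminus M}(1-\theta_{j,M\cap Q_j}).\tag{1}
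$$
The target law $p$ is any positive distribution on $\mathcal X$. A *law* is a pair $(p,\theta)$.

The *conflict set* and *shadow set* of $j$ are
$$
C_j=P_j\cap(Q_j+j),\qquad Z_j=V\setminus\big(P_j\cup(Q_j+j)\big).
$$
Thus $C_j$ lists the self-censoring edge and the colluders at $R_j$. We call $j$ *exposed* if $R_j$ or one of its ancestors has a nonempty conflict set.

**Example 1 (Markov nonresponse).** Let $V=I=\{1,\dots,K\}$ index the waves of a panel. Put $P_1=\{1\}$ and $Q_1=\emptyset$. For $j\ge2$, put $P_j=\{j-1,j\}$ and $Q_j=\{j-1\}$. Every variable is self-censored, and every wave after the first has a colluder.

### 2.2 Observational Process

We observe $(\mathsf M,X_{-\mathsf M})$. Its law $o=o(p,\theta)$ consists of the tables $o_M=\Sigma_M\big(p\,\pi(M\mid\cdot)\big)$, and $o_M$ has $e_M$ cells. We call a law:

- *identified* if no other law has the same $o$;
- *regular* if the differential of $(p,\theta)\mapsto o$ is injective there, that is, if the Fisher information is nonsingular;
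- *finitely identified* if it is regular and only finitely many laws have the same $o$.

## 3 The Integral Equation System

Let $c=o_\emptyset$ be the table of complete cases, and put $\omega_M(x)=\pi(M\mid x)/\pi(\emptyset\mid x)$. Then
$$
\Sigma_M(c\,\omega_M)=o_M\qquad\text{for every nonempty pattern }M.\tag{2}
$$
Both $c$ and $o_M$ are observable. Solutions $\theta$ of (2) correspond one to one with the laws that produce $o$, through $p=c/\pi(\emptyset\mid\cdot)$. A law is regular exactly when the Jacobian of (2) in $\theta$ is injective.

### 3.1 Challenges

**Coupling.** The equations cannot be solved one pattern at a time. In Example 1, $\omega_{\{1\}}$ is the product of a factor from $R_1$ and a factor from $R_2$, and a function of $x_1$ can be moved between them. Moreover, all patterns share the coefficients $c$, so equations from different patterns can be redundant.

**Nonlinearity.** An injective Jacobian only isolates a solution. A second, distant solution can exist on an open set of laws, as Theorem 5(ii) shows.

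### 3.2 Outline of the Argument

We linearize (2) at a mechanism that is missing completely at random. The unknowns become a flow on a forest whose vertices are patterns, and counting categories shows that the Jacobian is injective. With strict inequalities, the exposed blocks remain locally determined after we delete every equation that contains a given entry $c(x)$. These blocks of a second solution therefore cannot vary with $c$. Letting $c$ tend to a point mass then shows that they equal the true ones.

## 4 Estimation

Following Chen et al. (2023), we form one confidence set as a level set of a joint loss. Let $\hat o$ be the empirical law of $n$ independent records. Suppose the true $\theta$ has entries in a known interval $[\sigma,1-\sigma]$ with $\sigma>0$. Let $\mathrm{CI}$ consist of all distributions $p'$ and all $\theta'$ with entries in that interval such that
$$
\|o(p',\theta')-\hat o\|_2\le\tau_n:=\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt n .
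$$

**Proposition 1 (Uncertainty quantification).** *With probability at least $1-\delta$, $\mathrm{CI}$ contains the true law. If that law is identified and regular, then on the same event $\mathrm{CI}$ has diameter at most $\kappa\tau_n$, where $\kappa$ depends only on the law and $\sigma$.*

*Proof.* Appendix D.2.

## 5 Theoretical Results

**Theorem 2 (Identification of the full law).**

*(i) If $d(C_j)\le d(Z_j)$ for every $j\in I$, a generic law is finitely identified.*

*(ii) If $d(C_j)<d(Z_j)$ for every exposed $j$, a generic law is identified and regular.*

*Proof.* Appendix A.4.

**Corollary 3 (Equal numbers of categories).** *Let $d_v=d$ for all $v$, and let $\Delta=\max_j(|P_j|+|Q_j|)$.*

- *If $\Delta\le K-2$, a generic law is identified.*
- *If $\Delta\le K-1$, a generic law is finitely identified.*
- *If $\Delta\ge K+1$ and $d\ge\max\{3,K-1\}$, no law is identified.*

*Proof.* Appendix B.2.

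Less is needed for the target law. A *clique* is a set of pairwise adjacent indicators. Its *last* element is the one that has all the others as parents.

**Theorem 4 (Identification of the target law).** *Suppose $d(P_j)<e_S$ for every nonempty clique $S$ whose last element $j$ is exposed. Then, for a generic law, every law with the same $o$ has the same $p$.*

*Proof.* Appendix A.4.

For the converse results, put $d_v^+=d_v+1$ for $v\in I$ and $d_v^+=d_v$ otherwise.

**Theorem 5 (Limits of identification).**

*(i) Fix any indicator $j$ and parent sets $P_j,Q_j$ with $d(C_j)>d(Z_j)$. The other indicators can be given parents, all with empty conflict sets, so that a generic law shares its $o$ with a continuum of laws.*

*(ii) There is a graph with $d(C_j)=d(Z_j)$ for all $j$ in which a nonempty open set of laws is not identified.*

*(iii) In any graph, if $d(P_j)>\prod_{v\notin Q_j}d_v^+$ for some $j$, then no law is identified.*

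*Proof.* Appendix B.1.

**Significance of the main theorems.** Theorem 2 allows any number and arrangement of self-censoring edges and colluders that meets the count. No variable has to be always observed. An exceptional set is unavoidable, by the result of Nabi et al. (2020).

Consider any rule that accepts or rejects each indicator by its own parent sets, and that accepts all indicators without conflicts. By Theorem 5(i), if the rule guarantees generic finite identification, it must reject $d(C_j)>d(Z_j)$. By Theorem 2(i), it need reject nothing else. By Theorem 5(ii), strictness cannot in general be dropped when uniqueness is wanted.

**Implications of the main theorems.** Take $m\ge3$ incomplete binary confounders, a binary treatment and a binary outcome. Corollary 3 lets each indicator depend on its own confounder, the treatment, the outcome and $m-3$ further variables or indicators. The approach of Yang et al. (2019) would need an outcome with $2^m$ values that affects no indicator.

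The target law can be identified when the full law is not. Take five incomplete binary variables with $P_i=\{i\}$ and $Q_i=\emptyset$ for $i\le4$, and with $P_5=\{1,2\}$ and $Q_5=\{1,2,3,4\}$. Both Theorem 4 and Theorem 5(iii) apply.

Colluders at one indicator must be counted jointly. With three incomplete binary variables and $P_3=Q_3=\{1,2\}$, Theorem 5(iii) applies because $4>3$. The colluder-by-colluder criterion in Theorem 2 of the preprint of Tikka and Karvanen (2024) therefore needs a further hypothesis in this case.

## 6 Extended Counting Condition

Theorem 2 charges the unknowns of block $(j,N)$ to the pattern $N+j$. They can also be charged to $N$, where $X_j$ is observed and serves as one more shadow. The next result allows both choices, and it implies Theorems 2 and 4.

Fix the following three objects.

1. A *closed* family $\mathcal F$ of patterns. This means that $\mathcal F$ contains $\emptyset$, is closed under subsets, and contains $N+j$ whenever $N\in\mathcal F$ and $N\subseteq Q_j$.
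2. A set $A\subseteq I$, possibly empty, with $C_j=\emptyset$ and $Q_j\subseteq A$ for all $j\in A$. Put $B=I\setminus A$.
3. A total order on $\mathcal F$ in which the subsets of $A$, including $\emptyset$, come last.

The equations (2) with $M\in\mathcal F$ involve only the blocks with $N\in\mathcal F$. We denote these by $\theta_{\mathcal F}$. For each such block with $j\in B$, draw an edge from $N$ up to $N+j$ and label it $P_j$.

For $S\in\mathcal F$ with $S\not\subseteq A$, let $\mathcal T(S)$ consist of the sets $T\subseteq V$ that lie in every label along some undirected path from $S$ to a later pattern. The *load* of $S$ is
$$
\ell(S)=\sum_{T\in\mathcal T(S)}\ \prod_{v\in T}(d_v-1).
$$

**Theorem 6 (Identification under the extended condition).**

*(i) Suppose $\ell(S)\le e_S$ for all such $S$. For a generic law, the equations (2) with $M\in\mathcal F$ have an injective Jacobian in $\theta_{\mathcal F}$ and finitely many solutions.*

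*(ii) If all these inequalities are strict, the solution is generically unique.*

*(iii) Let $\mathcal F$ contain all patterns, let $A=\emptyset$, and order the nonempty patterns by nonincreasing $e_S$. If $\ell(S)>2^{|I|}e_S$ for some $S$, then no law with $\theta\equiv1/2$ is regular.*

*Proof.* Appendices A.1–A.3.

The proof of (i) establishes regularity at $\theta\equiv1/2$. For that property, part (iii) shows that the condition is tight in every graph, up to a factor that does not depend on the numbers of categories.

## 7 Extension to Continuous Variables

In this section each $X_v$ takes values in a finite set or in $[0,1]$. Now $p$ is a positive density and $\Sigma_T$ is an integral. The functions $\theta_{j,N}$ are measurable and bounded away from $0$ and $1$.

A *face* is a nonempty subset of some $Q_j+j$. For a face $S$, let $O_S$ be the set of continuous variables outside $S$. Let $\mathcal H_S$ be the linear span of the products $\prod_{v\in O_S}f_v$, where each $f_v$ is a bounded measurable function that does not depend on $x_v$.

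**Assumption 1 (Completeness for products).** For every face $S$ and every $f\in\mathcal H_S$, if $\mathbb E[f(X)\mid X_{-S},\mathsf M=S]=0$ almost surely, then $f=0$ almost everywhere.

**Theorem 7 (Identification with continuous shadows).** *Suppose every $Z_j$ contains a continuous variable.*

*(i) Every law that satisfies Assumption 1 is identified.*

*(ii) For every choice of continuous functions $\theta_{j,N}$, Assumption 1 holds for all $p$ in a dense $G_\delta$ subset of the positive continuous densities, under the uniform norm.*

*Proof.* Appendix C.

One continuous shadow per indicator thus suffices, however many variables are in conflict there. Part (ii) concerns Baire category and makes no claim about any particular smooth density.

## 8 Application of the Extended Condition: Markov Nonresponse

**Background.** In Example 1, the response at each wave depends on the current value, the previous value and the previous response. Suppose each wave has $d\ge2$ categories. Corollary 3 gives identification from five waves, and Theorem 6 gives the exact answer.

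**Corollary 8 (Four waves are necessary and sufficient).** *In Example 1, a generic law is identified if and only if $K\ge4$. In that case it is also regular, so $\mathrm{CI}$ shrinks at the rate $n^{-1/2}$.*

*Proof.* Appendix B.3.

## 9 Conclusion

Self-censoring and colluders can be overcome together whenever each indicator leaves enough variables uninvolved. Our threshold is exact among indicator-by-indicator rules. We do not give a necessary and sufficient criterion for each individual graph, and Corollary 3 leaves the case $\Delta=K$ undecided. The results also assume positivity and an unrestricted target law. They do not cover monotone dropout, and a lower-dimensional model for $p$ could lie inside the exceptional set.

## Appendix A Proof of the Main Results

The system (2) is homogeneous in $(c,o)$, and $o$ determines the total mass of $p$. We may therefore drop the normalization of $p$. The map $(p,\theta)\mapsto(c,\theta)$ is then a semialgebraic diffeomorphism, so we use $(c,\theta)$ as coordinates, with $c$ an arbitrary positive table. In A.1–A.3, all patterns lie in $\mathcal F$ and $\theta$ means $\theta_{\mathcal F}$.

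### A.1 Two Identities

Write $\omega_M=\prod_{j\in I}\psi_{j,M}$, where
$$
\psi_{j,M}=\frac{\theta_{j,M\cap Q_j}}{1-\theta_{j,\emptyset}}\quad(j\in M),\qquad
\psi_{j,M}=\frac{1-\theta_{j,M\cap Q_j}}{1-\theta_{j,\emptyset}}\quad(j\notin M).
$$
The factor $\psi_{j,M}$ depends on $M$ only through $M\cap(Q_j+j)$, and $\psi_{j,\emptyset}=1$. Möbius inversion of its logarithm gives positive functions $\mu_{j,S}$, rational in $\theta$, such that
$$
\psi_{j,M}=\prod_{\emptyset\ne S\subseteq M\cap(Q_j+j)}\mu_{j,S}(x_{P_j}).\tag{3}
$$
If $j\in A$, each set $S$ here lies in $A$ and is disjoint from $P_j$. Collecting these factors gives
$$
\omega_M=\prod_{\emptyset\ne S\subseteq M\cap A}a_S(x_{-S})\ \prod_{j\in B}\psi_{j,M},\tag{4}
$$
with $a=a(\theta)$ positive and rational. The first product has the no-self-censoring form of Sadinle and Reiter (2017).

For a block $(j,N)$, acyclicity implies that no child of $R_j$ lies in $N+j$. Hence
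$$
\frac{\omega_{N+j}}{\omega_N}=\frac{\theta_{j,N}}{1-\theta_{j,N}}\prod_{l:\,j\in Q_l}\frac{1-\theta_{l,(N+j)\cap Q_l}}{1-\theta_{l,N\cap Q_l}}.\tag{5}
$$
Solving (5) in reverse topological order expresses $\theta$ as a smooth function of $\omega$, separately at each $x$. In particular, $\theta\mapsto(a(\theta),\theta_B)$ is an injective immersion.

If $j\in B$, all children of $R_j$ lie in $B$, and the $a$-factors cancel in the ratio. So for $j\in B$, identity (5) holds for (4) with arbitrary positive functions $a_S$, and these ratios determine $\theta_B$.

### A.2 Rank of the Jacobian

Regard the left sides of (2) as functions of free parameters $(a,\theta_B)$ through (4). Let $J(c,\theta)$ be their Jacobian, evaluated at $(a(\theta),\theta_B)$. Its rows are indexed by the cells $(M,y)$, where $y$ is a value of $X_{-M}$.

For $x\in\mathcal X$, obtain $J_x$ by deleting all rows $(M,x_{-M})$ and all columns $a_S(x_{-S})$. The parameter $a_S(x_{-S})$ enters only the cells $(M,x_{-M})$ with $M\supseteq S$. Hence the deleted columns vanish in the retained rows.

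**Lemma A.1.** *Under the hypothesis of Theorem 6(i), $J$ is injective for generic $(c,\theta)$. Under that of Theorem 6(ii), so is every $J_x$.*

*Proof.* The entries are rational in $(c,\theta)$, so it suffices to find one point of injectivity. Take $\theta\equiv1/2$ and $c$ generic. Then $\psi$, $a$ and $\omega$ all equal $1$.

*Step 1: the linearization is a flow.* Let $(\dot a,\dot\theta_B)$ be a direction. For $j\in B$, define functions $g_{j,N}(x_{P_j})$ by the invertible substitution
$$
2\dot\theta_{j,N}=\sum_{N'\subseteq N}2^{|N'|}g_{j,N'}.
$$
We have $\dot\psi_{j,M}=\pm2\dot\theta_{j,M\cap Q_j}+2\dot\theta_{j,\emptyset}$, with the plus sign when $j\in M$. Thus, with $N$ ranging over subsets of $Q_j$,
$$
\dot\psi_{j,M}=\sum_{N+j\subseteq M}2^{|N|+1}g_{j,N}-\sum_{\emptyset\ne N\subseteq M}2^{|N|}g_{j,N}.
$$
It follows that $\dot\omega_M=\sum_{\emptyset\ne S\subseteq M}2^{|S|}\lambda_S$, where
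$$
\lambda_S=\mathbf 1\{S\subseteq A\}\,2^{-|S|}\dot a_S+\sum_{(j,N):\,N+j=S}g_{j,N}-\sum_{(j,N):\,N=S}g_{j,N}.\tag{6}
$$
The last two sums run over the edges of §6. Their difference is the net inflow of $g$ at $S$.

*Step 2: separating the patterns.* If $J$ annihilates the direction, then $\Sigma_M(c\,\dot\omega_M)=0$ for every $M$. Since $\Sigma_M=\Sigma_{M\setminus S}\Sigma_S$ for $S\subseteq M$, induction on $|S|$ shows that this is equivalent to
$$
\Sigma_S(c\,\lambda_S)=0\qquad\text{for every nonempty }S.\tag{7}
$$
If only the rows of $J_x$ annihilate the direction, the same induction gives (7) at every cell except possibly $x_{-S}$. Indeed, if $y\ne x_{-M}$, then every extension of $y$ to $V\setminus S$ differs from $x_{-S}$.

*Step 3: the net inflows vanish.* Decompose $\mathbb R^{\mathcal X}=\bigoplus_{T\subseteq V}W_T$. Here $W_T$ consists of the functions of $x_T$ that sum to zero in each coordinate of $T$. Its dimension is $\prod_{v\in T}(d_v-1)$. A function of $x_P$ has no $W_T$-component unless $T\subseteq P$.

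We show, along the chosen order, that $\lambda_S=0$ for each $S\not\subseteq A$. Assume this for all earlier patterns, and let $T\notin\mathcal T(S)$. Consider the connected component of $S$ formed by the edges whose labels contain $T$. It consists of $S$ and earlier patterns, so it contains no subset of $A$.

Sum the $W_T$-components of (6) over this connected component. Each of its edges appears once with each sign, and all other edges contribute zero. The sum is therefore zero. By the induction hypothesis, the $W_T$-component of $\lambda_S$ is zero.

Thus $\lambda_S$ lies in $\bigoplus_{T\in\mathcal T(S)}W_T$. This space has dimension $\ell(S)$ and is invariant under relabeling categories. Step 2 and Lemma D.1 give $\lambda_S=0$, both for $J$ and for $J_x$.

*Step 4: the flow vanishes.* Suppose some $g_{j,N}$ is nonzero, and choose one with $|N|$ maximal. Each pattern $S$ has at most one edge entering from below, since two such edges would come from two members of $S$ that are parents of each other. Hence $\lambda_{N+j}=g_{j,N}\ne0$. This contradicts Step 3, because $j\notin A$.

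So $\dot\theta_B=0$. For $S\subseteq A$, equation (7) now reads $\dot a_S\,\Sigma_Sc=0$. This forces every retained coordinate of $\dot a$ to vanish. ∎

### A.3 Proof of Theorem 6

We use these standard facts on semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- Images and preimages under semialgebraic maps are semialgebraic, and taking images does not increase dimension.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A discrete semialgebraic set is finite.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is $C^1$ on some ball.

**Part I: finiteness.** Let $\Phi(c,\theta)=\big(c,(\Sigma_M(c\,\omega_M))_M\big)$. Let $\mathcal Z$ be a proper algebraic set outside which the applicable conclusions of Lemma A.1 hold. By A.1 and the chain rule, $\Phi$ is an immersion off $\mathcal Z$.

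The set $\mathcal Z'=\Phi^{-1}(\Phi(\mathcal Z))$ has empty interior. Otherwise $\Phi$ would immerse a ball into $\Phi(\mathcal Z)$, which has smaller dimension than the ball. The fiber through a point outside $\mathcal Z'$ avoids $\mathcal Z$. It is therefore discrete, and hence finite. This proves (i).

**Part II: the $B$-blocks of a second solution do not vary with $c$.** Suppose (ii) fails. Then on some open set outside $\mathcal Z'$ there is a $C^1$ choice of a second solution $\theta'(c,\theta)\ne\theta$. Fix $\theta$ and let $c$ vary in a ball. Writing $\omega'$ for the weights of $\theta'$, we have
$$
\Sigma_M(c\,\omega'_M)=\Sigma_M(c\,\omega_M)\qquad\text{for all }M.\tag{8}
$$
Differentiate (8) in $c(x)$. In a cell $(M,y)$ with $y\ne x_{-M}$, the entry $c(x)$ enters only through $\theta'$. So the retained coordinates of $\partial(a(\theta'),\theta'_B)/\partial c(x)$ lie in the kernel of $J_x(c,\theta')$. This kernel is zero, since $(c,\theta')\notin\mathcal Z$. As $x$ is arbitrary, $\theta'_B$ is constant on the ball.

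**Part III: passing to a point mass.** Keep this constant $\theta'_B$, with factors $\psi'_{j,M}$. For *every* positive $c$, define recursively, for nonempty $S\subseteq A$,
$$
u_S=\prod_{\emptyset\ne S'\subsetneq S}a'_{S'}\prod_{j\in B}\psi'_{j,S},\qquad
a'_S=\frac{\Sigma_S(c\,\omega_S)}{\Sigma_S(c\,u_S)}.\tag{9}
$$
Define $\omega'$ from $(a',\theta'_B)$ by (4). On the ball, (8) shows that $a'=a(\theta')$, so this extends the earlier $\omega'$. Both sides of (8) are now rational in $c$. Hence (8) holds for every positive $c$.

Each $a'_S$ lies between the minimum and maximum of $\omega_S/u_S$. By induction, $a'$ and $\omega'$ are bounded above and below by positive constants that do not depend on $c$.

Fix $x$, put $c(x)=1$, and let all other entries of $c$ tend to zero. By (8) and boundedness, $\omega'_M(x)\to\omega_M(x)$ for every $M$. For $j\in B$, the ratios (5) of $\omega'$ depend only on the constant $\theta'_B$. They therefore equal those of $\omega$ at every $x$, and so $\theta'_B=\theta_B$.

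Now $a(\theta)$ satisfies the same recursion (9) as $a'$, so $a'=a(\theta)$ and $\omega'=\omega$. By (5), $\theta'=\theta$ on the ball. This contradiction proves (ii).

**Part IV: the converse.** Take $\theta\equiv1/2$ and any $c$. For each $T\in\mathcal T(S)$, fix a simple path from $S$ to a later pattern whose labels all contain $T$. Send an arbitrary $f_T\in W_T$ along this path as a flow $g$.

By (6), $\lambda_S=-\sum_Tf_T$, and $\lambda$ vanishes at every earlier pattern. These directions form a space of dimension $\ell(S)$. On this space, (7) imposes conditions only at $S$ and at later nonempty patterns, so at most $2^{|I|}e_S$ conditions. A nonzero direction therefore lies in the kernel of $J$. This proves (iii). ∎

### A.4 Proof of Theorems 2 and 4

Let $A$ be the set of indicators that are not exposed. It meets the requirement of §6. Order the patterns not contained in $A$ by decreasing size.

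Each pattern has at most one edge entering from below. A simple path that leaves $S$ upward can therefore never turn downward, and it ends at an earlier pattern. An edge leading down from $S$ reaches a later pattern at once. Hence, if $S=N+j$ for a block with $j$ exposed,
$$
\ell(S)=\sum_{T\subseteq P_j}\prod_{v\in T}(d_v-1)=d(P_j),
$$
and otherwise $\ell(S)=0$.

For Theorem 2, let $\mathcal F$ contain all patterns. Then
$$
\frac{d(P_j)}{e_{N+j}}\le\frac{d(P_j)}{e_{Q_j+j}}=\frac{d(C_j)}{d(Z_j)},
$$
and Theorem 6 gives both claims.

For Theorem 4, let $\mathcal F$ be the family of cliques, which is closed. Theorem 6(ii) determines every $\theta_{j,\emptyset}$, and hence $p=c/\prod_j(1-\theta_{j,\emptyset})$. ∎

## Appendix B Proof of the Converse Results and Corollaries

We use one consequence of the constant rank theorem. Consider a rational system, with parameters, that has more unknowns than equations. At a generic point its Jacobian in the unknowns attains its largest rank, so the level set through that point has positive dimension.

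### B.1 Proof of Theorem 5

**(i)** We adapt the permutation model of Robins (1997). Write $Q_j=\{q_1,\dots,q_m\}$, and put $q_{m+1}=j$ and $N_t=\{q_1,\dots,q_t\}$. For $t\le m$, set $Q_{q_t}=N_{t-1}$ and $P_{q_t}=V\setminus N_t$. Give all remaining indicators no parents. Only $j$ has a conflict.

Fix $c$ and vary only the blocks $b_t=\theta_{q_t,N_{t-1}}$ for $1\le t\le m+1$. Put $b_{m+2}=0$. Let $t$ be the largest index with $N_t\subseteq M$. Then $\omega_M$ is a fixed positive function times
$$
\rho_t=\frac{b_1\cdots b_t\,(1-b_{t+1})}{1-b_1}.
$$
We have $\rho_0=1$, and for $1\le t<m$ the ratio $\rho_t/\rho_{t-1}$ depends only on $x_{-N_t}$. By induction, the equations for $N_1,\dots,N_{m-1}$ force $\rho_1,\dots,\rho_{m-1}$ to keep their true values. They therefore imply the equations for all $M\not\supseteq Q_j$.

If $M\supseteq Q_j$, then $\omega_M$ is a fixed constant multiple of $\omega_{N_m}$ or $\omega_{N_{m+1}}$. Its equation follows from theirs by summation.

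So the whole system follows from $\sum_{t=1}^{m+1}e_{N_t}$ equations. The number of unknowns is $\sum_{t=1}^m e_{N_t}+d(P_j)$. This is larger, because $d(C_j)>d(Z_j)$ means $d(P_j)>e_{N_{m+1}}$.

**(ii)** We add one shadow to the criss-cross graph of Nabi and Bhattacharya (2023). Take three binary variables, with $I=\{1,2\}$, $P_1=\{2,3\}$, $Q_1=\emptyset$ and $P_2=Q_2=\{1\}$. Both indicators have $d(C_j)=d(Z_j)$.

Fix $c$ and $\theta_{2,\emptyset}$, which fixes $o_{\{2\}}$. Put
$$
q=\frac{c}{1-\theta_{2,\emptyset}},\qquad
\beta=\frac{\theta_{1,\emptyset}}{1-\theta_{1,\emptyset}},\qquad
s=1-\theta_{2,\{1\}}.
$$
The remaining equations are
$$
o_{\{1\}}=\beta\,\Sigma_{\{1\}}(qs),\qquad
o_{\{1,2\}}+\Sigma_{\{2\}}o_{\{1\}}=\Sigma_{\{1,2\}}(\beta q).
$$
For each $(u,v)=(s(0),s(1))$, the first equation determines a positive $\beta$. The second then prescribes the two numbers
$$
G_z(u,v)=\sum_{y=0}^1\frac{o_{\{1\}}(y,z)}{t_{yz}u+(1-t_{yz})v},\qquad
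t_{yz}=\frac{q(0,y,z)}{q(0,y,z)+q(1,y,z)}.
$$
Choose a law with $t_{00}=t_{10}=1/2$, $t_{01}=1/4$, $t_{11}=3/4$ and $(u,v)=(1/3,2/3)$. Choose $\beta$ so that $o_{\{1\}}$ is a constant $\gamma$. Then
$$
G_0=\frac{4\gamma}{u+v},\qquad G_1=\frac{16\gamma(u+v)}{4(u+v)^2-(u-v)^2}.
$$
The point $(2/3,1/3)$ is a second solution, and the Jacobian of $(G_0,G_1)$ is nonsingular there because $u\ne v$. By the implicit function theorem, every nearby law also has a second solution.

**(iii)** Fix $p$ and all blocks except $\theta_{j,Q_j}$. The observed law is affine in the $d(P_j)$ entries of this block, and only the cells with $M\supseteq Q_j$ depend on them. There are $\prod_{v\notin Q_j}d_v^+$ such cells. So a line segment of laws through the given one has the same $o$. ∎

### B.2 Proof of Corollary 3

We have $d(C_j)/d(Z_j)=d^{\,|P_j|+|Q_j|+1-K}$, so Theorem 2 gives the first two claims.

Suppose $|P_j|+|Q_j|\ge K+1$, and put $k=K-|Q_j|$. Then $k\le K-1\le d$, so $(d+1)^k<3d^k\le d^{|P_j|}$. Theorem 5(iii) applies. ∎

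### B.3 Proof of Corollary 8

**Sufficiency.** Use all patterns, take $A=\emptyset$, and order the nonempty patterns by increasing size. The edges join $\emptyset$ to $\{j\}$ with label $P_j$, and $\{j\}$ to $\{j,j+1\}$ with label $P_{j+1}$. Hence
$$
\ell(\{j\})\le2d^2-d,\qquad \ell(\{j,j+1\})=d(P_j\cap P_{j+1})=d,
$$
and all other loads vanish. For $K\ge4$ and $d\ge2$, we have $2d^2-d<d^{K-1}$ and $d<d^{K-2}$. Theorem 6 applies.

**Necessity.** For $K=1$ there are $d$ unknowns and one equation. For $K=2$ there are $2d^2+d$ unknowns and $2d+1$ equations.

For $K=3$ we have $\omega_{\{1,3\}}=\omega_{\{1\}}\omega_{\{3\}}$, and each factor is a function of two variables. The system is therefore satisfied once we fix these $2d^2$ values and the $(d+1)^2$ cells with $2\in M$. There are $4d^2+d$ unknowns, which exceeds $2d^2+(d+1)^2$ for $d\ge2$. ∎

## Appendix C Proof of Theorem 7

**(i)** Let $(p',\theta')$ have the same observed law, and hence the same $c$. By (3),
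$$
\frac{\omega'_M}{\omega_M}=\prod_{\emptyset\ne S\subseteq M}r_S,\qquad
r_S=\prod_{j:\,S\subseteq Q_j+j}\frac{\mu'_{j,S}(x_{P_j})}{\mu_{j,S}(x_{P_j})}.
$$
Suppose some $r_S$ is not almost everywhere $1$, and take $S$ minimal. Then $S$ is a face and $\omega'_S=r_S\,\omega_S$.

The factor of $r_S$ indexed by $j$ is bounded and does not depend on the variables in $Z_j$. One of these variables is continuous, and it lies in $O_S$ because $Z_j\cap S=\emptyset$. Thus $r_S-1\in\mathcal H_S$.

Equation (2) gives $\Sigma_S\big(p\,\pi(S\mid\cdot)(r_S-1)\big)=0$. Assumption 1 then forces $r_S=1$, a contradiction. Hence $\omega'=\omega$, so $\theta'=\theta$ by (5) and $p'=p$.

**(ii)** Fix a face $S$. Put $O=O_S$, which is nonempty, and $w=\pi(S\mid\cdot)$. Define
$$
\|u\|_*=\sup\Big|\int u\prod_{v\in O}f_v\Big|,
$$
where the supremum is over measurable $f_v$ with $|f_v|\le1$ that do not depend on $x_v$.

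For a continuous $\phi$ and an integer $m\ge1$, let $U_{S,\phi,m}$ be the set of positive continuous densities $p$ for which some bounded $h(x_{-S})$ satisfies
$$
\|p\,w\,h-\phi\|_*<1/m.
$$
Such an $h$ is an approximate version of a bridge function in Chen et al. (2023). The set is open, since $\|u\|_*\le\|u\|_1$.

*These sets are dense.* Put $\xi=\prod_{v\in O}x_v$. We first show that, for bounded real $u$,
$$
\|u\cos(t\xi)\|_*\to0\qquad(t\to\infty).\tag{10}
$$
Fix $x_{-O}$ and apply Cauchy–Schwarz once for each $v\in O$, as in Babai et al. (1992). The step for $v$ removes the copies of $f_v$ and duplicates $x_v$. The result is
$$
\Big|\int u\,e^{it\xi}\prod_v f_v\,dx_O\Big|^{2^{|O|}}
\le\iint\prod_{\varepsilon\in\{0,1\}^O}u(x_O^\varepsilon,x_{-O})\,
\exp\Big(it\prod_{v\in O}(x_v^0-x_v^1)\Big)dx_O^0\,dx_O^1,
$$
where $x_O^\varepsilon=(x_v^{\varepsilon_v})_{v\in O}$. The right side does not involve the $f_v$. It tends to zero by the Riemann–Lebesgue lemma, because $\prod_v(x_v^0-x_v^1)$ has a density under Lebesgue measure. Dominated convergence in $x_{-O}$ gives (10).

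Given $p$ and a small $\eta>0$, set
$$
p_t=p+\eta\,\phi\cos(t\xi)/w,\qquad h=2\cos(t\xi)/\eta.
$$
Then $p_t$ is positive and within $O(\eta)$ of $p$, uniformly in $t$. Moreover,
$$
p_t\,w\,h-\phi=(2/\eta)\,p\,w\cos(t\xi)+\phi\cos(2t\xi).
$$
By (10), this has norm below $1/m$ for large $t$. Normalizing $p_t$ and rescaling $h$ accordingly proves density.

*Their intersection satisfies Assumption 1.* The positive continuous densities form an open subset of a complete metric space. By Baire's theorem, the intersection of the $U_{S,\phi,m}$ over all faces, all $m$ and a countable uniformly dense set of $\phi$ is a dense $G_\delta$.

Let $p$ lie in this intersection, and let $f\in\mathcal H_S$ satisfy $\Sigma_S(pwf)=0$. Then $\int pwhf=0$ for every bounded $h(x_{-S})$. Since $f$ is a finite sum of bounded products,
$$
\Big|\int\phi f\Big|=\Big|\int(\phi-pwh)f\Big|\le C_f/m,
$$
where $C_f$ depends only on $f$. So $\int\phi f=0$ for a dense set of $\phi$, and $f=0$ almost everywhere. ∎

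## Appendix D Technical Results

### D.1 Counting Implies Full Rank

**Lemma D.1.** *Let $L\subseteq\mathbb R^{\mathcal X}$ be a subspace invariant under relabeling the categories of each variable. If $\dim L\le e_S$, then $f\mapsto\Sigma_S(cf)$ is injective on $L$ for generic $c$. If $\dim L<e_S$, it remains injective after any one cell is deleted.*

*Proof.* The map has one row for each value $y$ of $X_{-S}$, and row $y$ depends only on $c(\cdot,y)$. Let $r$ be its largest rank over all $c$.

Suppose $r<e_S$. At some $c$ of rank $r$, some row can be deleted without lowering the rank. Relabeling acts transitively on the rows, so for each $y$ there is a $c$ at which the rows other than $y$ have rank $r$. This is the nonvanishing of a minor. For generic $c$ it therefore holds for all $y$ at once.

Suppose also that $r<\dim L$. At such a $c$, take a nonzero $f\in L$ in the kernel and a point $x$ with $f(x)\ne0$. Changing $c(x)$ alters only row $x_{-S}$ and makes that row nonzero on $f$. The other rows still have rank $r$ and vanish on $f$. The rank becomes $r+1$, which is impossible.

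Hence $r=\min\{\dim L,e_S\}$, which is the first claim. When $\dim L<e_S$, we have $r<e_S$, and the row-deletion property above gives the second. ∎

### D.2 Proof of Proposition 1

We have $\mathbb E\|\hat o-o\|_2\le n^{-1/2}$, and changing one record changes this norm by at most $\sqrt2/n$. McDiarmid's inequality gives $\|\hat o-o\|_2\le\tau_n$ with probability at least $1-\delta$. On this event, the true law lies in $\mathrm{CI}$, and every member of $\mathrm{CI}$ satisfies $\|o(p',\theta')-o\|_2\le2\tau_n$.

Consider the ratio
$$
\frac{\|o(p',\theta')-o\|_2}{\|(p',\theta')-(p,\theta)\|_2}.
$$
Regularity bounds it away from zero near the true law. Elsewhere the numerator does not vanish: equality of the complete-case tables forces $p'>0$, and the true law is identified. Compactness then bounds the ratio away from zero everywhere, which gives the diameter bound. ∎
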